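# High-Precision Over-the-Air Computation with a Finite-Resolution Receiver: A Square-Root Law and Its Tradeoff with Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital over-the-air computation (AirComp) promises that the spectrum needed to average the model updates of $K$ devices does not grow with $K$. This promise relies on a fine analog-to-digital converter (ADC) at the server, and we determine how fine it must be. We consider an $L$-level ADC with interval cells, arbitrary block codes, common randomness and no power limit. The precision capacity is the number of nats of precision of the average obtained per ADC sample as the target error vanishes. With $R$ adaptive rounds, it is governed by $\lambda=L/K^{1/(2R)}$. For one round and arbitrary thresholds, it is within universal factors of $\ln(1+\lambda)$ and lies between $\ln\lambda$ and $\ln\lambda+3/\sqrt\lambda$. For fixed $R$ and $\lambda\le1$, it equals $\lambda$ up to a factor polylogarithmic in $K$. For uniform ADCs, it equals $\max\{\ln\lambda,0\}$ up to an additive $O(\log\log\log L)$ term, uniformly in $K$ and $R$. Hence, for fixed $R$ and to leading order, $\frac1{2R}\log_2K$ ADC bits are necessary and sufficient to keep the capacity bounded away from zero. The converses allow fading, multiple antennas, full feedback between rounds and unlimited local computation.

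## I. Introduction

Federated learning (FL) repeatedly averages long vectors held by many devices. With orthogonal access, the spectrum spent on each average is proportional to the number of devices $K$. AirComp avoids this cost by letting the channel add the signals. Li et al. [1] brought the idea to commercial transmitters with M-AirComp, which maps multi-bit updates onto ordinary QAM symbols. In their simulations, the communication cost barely changes between 10 and 100 devices.

M-AirComp places the remaining burden on the receiver. The superposed constellation grows with $K$, and [1] assumes a high-resolution ADC that can resolve it. Whether high-precision AirComp scales therefore depends on whether better signaling can remove this assumption.

A simple calculation suggests an obstacle. A sum of $K$ independent signals is about $\sqrt K$ times wider than one of them. If it occupies $L$ cells, one device can move it across only about $L/\sqrt K$ cells. This is not yet a bound. Devices may stay silent, use heavy-tailed signals, or code jointly over millions of parameters, and thresholds may be placed irregularly. Moreover, once the server has observed one round, the device inputs are no longer conditionally independent.

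We prove that the obstacle persists and quantify how adaptation reduces it. Let $C_R$ be the precision capacity with $R$ rounds, in the limit of vanishing error and without a power limit, and let $\lambda=L/K^{1/(2R)}$. Our contributions are as follows.

- **One round.** For all $K$ and $L$,
$$\tfrac1{11}\ln(1+\lambda)\le C_1\le2\ln(1+\lambda),\qquad \ln\lambda\le C_1\le\ln\lambda+3/\sqrt\lambda .$$
At high resolution, superposition thus consumes $\frac12\log_2K$ of the ADC's bits. The converse is an entropy power inequality for quantized sums.

- **Several rounds.** For arbitrary thresholds and $K\ge2^R$,
$$\tfrac1{11}\ln(1+\lambda)\le C_R\le6\left(\tfrac6R\ln K\right)^R\lambda .$$
For uniform ADCs, we determine the capacity within an additive triple-logarithmic term in $L$, for all $K$ and $R$. These converses hold for codes of any block length.

- **Learning and energy.** The same bounds apply to every FL algorithm on a quadratic task, regardless of its local computation. If an $L$-level conversion costs $L$ units of energy, the least conversion energy per nat of precision is $\Theta(\sqrt K)$ for one round and $K^{1/(2R)+o(1)}$ for fixed $R$.

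The converses are nonasymptotic, but are informative only for errors of order $1/K$ or smaller. For $R\ge2$, we do not determine the high-resolution capacity of nonuniform ADCs.

Section II gives the model, Section III the coding scheme, and Section IV the converses. Section V evaluates the bounds, Section VI discusses related works, and Section VII concludes. Logarithms are natural unless stated otherwise.

## II. Preliminaries of FL and Finite-Resolution AirComp

### A. Aggregation in FL

Device $k\in[K]=\{1,\dots,K\}$ holds an update $u_k\in[0,1]^d$. The server wants $\bar u=\frac1K\sum_ku_k$. Its estimate $\hat u$ has *accuracy* $\epsilon$ if
$$\mathbb E\|\hat u-\bar u\|^2\le d\epsilon^2\quad\text{for all }u_1,\dots,u_K .$$

### B. AirComp with a Finite-Resolution Receiver

**Assumption 1 (Receiver).** An $L$-level ADC, $L\ge2$, has thresholds $\theta_1\le\dots\le\theta_{L-1}$ and outputs the number of thresholds below its input. It is *uniform* if the thresholds are distinct and equally spaced. A $B$-bit ADC has $L=2^B$.

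**Assumption 2 (Protocol).** There are $R$ rounds. Round $r$ has a fixed number $N_r$ of real samples, and $N=\sum_rN_r$. The server observes
$$Y_{r,t}=\mathsf Q_{r,t}\Big(\sum_{k=1}^KX_{k,r,t}+Z_{r,t}\Big),\qquad t\in[N_r], \tag{1}$$
where $\mathsf Q_{r,t}$ is an $L$-level ADC and the noise is i.i.d. Gaussian. The signal $X_{k,r,t}$ is any bounded measurable function of $u_k$, private randomness, common randomness and all outputs of earlier rounds. The bound on its amplitude is arbitrary. The thresholds may depend on $(r,t)$, the common randomness and earlier rounds. The estimate depends on all outputs and the common randomness.

A round is thus a batch of samples whose signals and thresholds are chosen before any of its outputs is known. One aggregation in M-AirComp is a single round.

The converses use only that each ADC input is a sum of per-device terms and data-independent noise. Data-independent fading, precoding, I/Q branches and linear antenna combining can all be absorbed into these terms. In those settings, $N$ counts all real ADC samples.

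### C. Precision Capacity

Let $\ell_R(\epsilon)$ be the infimum of $N/d$ over all $d$ and all $R$-round protocols of accuracy $\epsilon$. This is the spectrum cost per model parameter. Define
$$C_R=\limsup_{\epsilon\to0}\frac{\ln(1/\epsilon)}{\ell_R(\epsilon)},\qquad \lambda=\frac{L}{K^{1/(2R)}} .$$
Write $C_R^{\rm u}\le C_R$ for the same quantity when every ADC is uniform. Our lower bounds also hold for the limit inferior.

## III. The Design of Shaped Multi-Bit AirComp

The scheme uses an equally spaced constellation on each real dimension, as M-AirComp does. It adds probabilistic shaping, a linear outer code and a threshold search at the server.

### A. Coding for Sums

The following is a form of the nested linear coding bound of [16], [17]. We give a short proof by the binning method of [18].

**Lemma 1.** Let $X_1,\dots,X_K$ be i.i.d. on $\{0,\dots,q\}$, with sum $S$. Suppose that, when each device repeats a fixed multiple of its symbol, an $R$-round procedure with $\nu$ samples gives the server an observation $Y$. Then
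$$C_R\ge\frac{H(X_1)-H(S|Y)}{\nu}.$$
If the procedure uses uniform ADCs, the bound holds for $C_R^{\rm u}$.

*Proof.* Assume $\rho=H(X_1)-H(S|Y)>0$ and fix $\delta\in(0,\rho/2)$. Let $b=\lceil1/\epsilon\rceil$, and choose a prime $p$ with $K\max\{b,q\}<p\le2K\max\{b,q\}$. For block length $n$, put
$$n_1=\Big\lceil \frac{n(H(S|Y)+\delta)}{\ln p}\Big\rceil,\qquad d=\Big\lfloor \frac{n(\rho-2\delta)}{\ln p}\Big\rfloor .$$
The common randomness consists of independent uniform matrices $\mathbf A_1\in\mathbb F_p^{n_1\times n}$ and $\mathbf A_2\in\mathbb F_p^{d\times n}$, and independent uniform vectors $\mathbf f_k\in\mathbb F_p^{n_1}$ and $\mathbf g_k\in\mathbb F_p^d$.

Device $k$ rounds $bu_k$ to $\mathbf w_k\in\{0,\dots,b\}^d$. It draws $X_k^n$ from the i.i.d. symbol law conditioned on
$$\mathbf A_1X_k^n=\mathbf f_k,\qquad \mathbf A_2X_k^n=\mathbf w_k+\mathbf g_k, \tag{2}$$
and sends the zero word if this event has probability zero. The procedure is run on all $n$ positions in parallel.

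Compare this with an ideal experiment in which the words are i.i.d. and the right sides of (2) are *defined* by the left sides. Since $(n_1+d)\ln p\le n(H(X_1)-\delta)+\ln p$, the leftover hash lemma, applied on the typical set, shows that these right sides are asymptotically uniform given the matrices. The two experiments therefore have vanishing total variation distance, uniformly in the updates.

In the ideal experiment, the pairs $(S_i,Y_i)$ are i.i.d. and $\mathbf A_1S^n=\sum_k\mathbf f_k$. By linear Slepian–Wolf coding, the server recovers $S^n$ with probability tending to one. It then computes $\mathbf A_2S^n-\sum_k\mathbf g_k=\sum_k\mathbf w_k$. No wraparound occurs, since $p>K\max\{b,q\}$.

Dividing by $Kb$ and clipping to $[0,1]^d$ gives mean squared error at most $1/(4b^2)+o(1)$ per entry. Hence $\ell_R(\epsilon)\le\nu\ln p/(\rho-2\delta)$. As $\ln p=\ln(1/\epsilon)+O(1)$, the lemma follows. ∎

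### B. Threshold Design

Put $\Delta_L=1+\frac12\ln\big(2\ln(e+\ln L)\big)$. This is below $2.03$ for $L\le2^{64}$.

**Theorem 1.** For all $K,R\ge1$ and $L\ge2$,
$$C_R\ge\max_{m\in\mathbb N}\frac1m\ln\frac{m(L-1)+1}{K^{1/(2R)}}\ge\max\Big\{\ln\lambda,\ \frac{\ln(1+\lambda)}{11}\Big\}, \tag{3}$$
and $C_R^{\rm u}\ge\ln\lambda-\Delta_L$.

*Proof.* With $m$ samples of the same sum, the server can test $m(L-1)$ thresholds. It thereby selects one of $\Lambda=m(L-1)+1$ intervals. Subdividing the selected interval in each round, it locates $S$ in any prescribed partition into $\Lambda^R$ intervals, using $\nu=mR$ samples.

Take $X_k\sim\mathrm{Bin}(q,\frac12)$. As $q\to\infty$, we have $H(S)-H(X_1)\to\frac12\ln K$, and the standardized sum converges in law to $G\sim\mathcal N(0,1)$. Fix a partition of the real line into $\Lambda^R$ intervals, and let $H_G$ be the entropy of the interval containing $G$. Rescale the partition to $S$, and translate it slightly so that no threshold is an integer.

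For fixed $q$, a large transmit amplitude makes the probability of locating $S$ incorrectly arbitrarily small. Then $H(S|Y)$ approaches $H(S)$ minus the entropy of the interval containing $S$. Letting $q\to\infty$ in Lemma 1 gives
$$C_R\ge\frac{H_G-\frac12\ln K}{mR}. \tag{4}$$

Equiprobable intervals give $H_G=R\ln\Lambda$ and the first inequality in (3). The choice $m=1$ gives $\ln\lambda$, which exceeds $\frac1{11}\ln(1+\lambda)$ when $\lambda\ge e$. If $\lambda<e$, take $m=\lceil(eK^{1/(2R)}-1)/(L-1)\rceil$. The rate is then at least $1/m\ge\lambda/(4e)\ge\frac1{11}\ln(1+\lambda)$.

For uniform ADCs, take $m=1$ and $a=\sqrt{2\ln(e+R\ln L)}$. Split $[-a,a]$ into $L^R$ equal intervals and extend the outer two to infinity. Each round then uses equally spaced thresholds. We have $\eta=\Pr[|G|>a]\le e^{-a^2/2}=1/(e+R\ln L)$. Given $|G|\le a$, each interval has probability at most $a/((1-\eta)L^R)$. Therefore
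$$H_G\ge(1-\eta)\ln\frac{(1-\eta)L^R}{a}\ge R\ln L-1-\ln a .$$
Finally, $\ln(e+R\ln L)\le R\ln(e+\ln L)$ implies $1+\ln a\le R\Delta_L$. Substitute into (4). ∎

The devices use no feedback in this scheme. They repeat their symbols while the server retunes its thresholds. For each rate below the bounds, the constellation and peak power are finite and do not depend on $\epsilon$.

## IV. Spectrum and Energy Limits: Formulation and Solutions

### A. Formulation

Draw the updates independently. Let $W_k$ consist of $u_k$ and the private randomness of device $k$. Let $\omega$ collect the common randomness, the noise and any channel gains. Given $\omega$, the protocol is a deterministic function of the independent variables $W_1,\dots,W_K$. We condition on $\omega$ throughout and absorb the noise into the thresholds.

Let $Y^r$ be the outputs of the first $r$ rounds. A subscript $-\mathcal A$ or $-k$ denotes all indices outside $\mathcal A$ or other than $k$. Define
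$$\Psi_r(s)=\binom Ks^{-1}\sum_{|\mathcal A|=s}H(Y^r|W_{-\mathcal A}),\qquad \Psi_0(s)=0 .$$

**Lemma 2.** If a protocol of accuracy $\epsilon$ satisfies $\Psi_R(1)\le N\bar C$ for independent uniform updates and every $\omega$, then
$$\frac Nd\ge\frac1{\bar C}\ln\frac1{\sqrt{2\pi e}\,K\epsilon}. \tag{5}$$

*Proof.* The vector $K\hat u-\sum_{i\ne k}u_i$ estimates $u_k$ with mean squared error at most $K^2\epsilon^2$ per entry. Since $h(u_k)=0$, the Gaussian maximum entropy bound gives
$$H(Y^R|W_{-k},\omega)\ge I(u_k;Y^R|W_{-k},\omega)\ge-\tfrac d2\ln(2\pi eK^2\epsilon^2).$$
Average over $k$. ∎

Each upper bound $\bar C$ in Theorems 2–4 is proved by showing $\Psi_R(1)\le N\bar C$. It therefore also gives the finite-precision bound (5), in every dimension $d$.

### B. One Round

**Lemma 3 (Quantized entropy power inequality).** Let $X_1,\dots,X_K$ be independent real random variables. Let $Y$ be the output of an $L$-level ADC with input $\sum_kX_k$, and put $H_k=H(Y|X_{-k})$. Then
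$$\sum_kH_k\le(L-1)\sqrt K. \tag{6}$$
Moreover, with $c_0=\sqrt{\pi e/2}$, for every $x\in(0,1)$,
$$\sum_k\Big(e^{H_k}-\frac{c_0}x\Big)_+^2\le\frac{L^2}{(1-x)^2}. \tag{7}$$

*Proof.* See Appendix A. ∎

For fine equiprobable cells, $e^{H_k}/L$ plays the role of $e^{h(X_k)-h(\sum_iX_i)}$. Thus (7) is a finite-resolution counterpart of Shannon's entropy power inequality.

**Theorem 2.** For all $K\ge1$ and $L\ge2$,
$$C_1\le\min\Big\{\frac{L-1}{\sqrt K},\ 2\ln\Big(\sqrt\lambda+\frac32\Big)\Big\}.$$
In particular, $C_1\le2\ln(1+\lambda)$ and $C_1\le\ln\lambda+3/\sqrt\lambda$.

*Proof.* By subadditivity, $\Psi_1(1)$ is at most the sum over samples of $\frac1K\sum_kH_k$. The first bound is (6). For the second, Jensen's inequality, Cauchy–Schwarz and (7) give
$$\exp\Big(\frac1K\sum_kH_k\Big)\le\frac{c_0}x+\frac\lambda{1-x}.$$
The minimum over $x$ is $(\sqrt\lambda+\sqrt{c_0})^2$, and $\sqrt{c_0}<3/2$.

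For $\lambda\le2$, we have $\lambda\le2\ln(1+\lambda)$. For $\lambda\ge2$, we have $\sqrt\lambda+\frac32\le1+\lambda$. The last claim follows from $\ln(1+z)\le z$. ∎

### C. Impact of Adaptive Rounds

Conditioning on earlier rounds destroys independence. It can place every sum close to a threshold, so Lemma 3 cannot be applied again. We instead charge such conditioning to the entropy of the earlier outputs.

Consider the following *one-step setting*. The variables $W_1,\dots,W_M$ are independent, with $M\ge2$, and $V$ is any finite-valued function of them. The vector $Y$ consists of $n$ outputs
$$Y_t=\mathsf Q_{V,t}\Big(\sum_{j=1}^MX_{j,t}(W_j,V)\Big),$$
where the signals are bounded and each ADC has $L$ levels.

**Lemma 4 (Arbitrary thresholds).** In the one-step setting,
$$\frac1M\sum_jH(V,Y|W_{-j})\le6(\ln M)H(V)+24(\ln M)\frac{nL}{\sqrt M}.$$

**Lemma 5 (Uniform thresholds).** If all the ADCs are uniform, then
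$$\frac1M\sum_jH(V,Y|W_{-j})\le H(V)+n\Big[\ln\Big(\frac L{\sqrt M}+3\Big)+2.35\Big].$$

*Proof.* See Appendices B and C. ∎

Neither lemma restricts $n$ or the dependence among the signals of one device. This is why they apply to arbitrary block codes.

**Theorem 3.** If $K\ge2^R$, then for every $L\ge2$,
$$C_R\le6\Big(\frac{6\ln K}R\Big)^R\lambda .$$

**Theorem 4.** For all $K,R\ge1$ and $L\ge2$,
$$C_R^{\rm u}\le\ln(\lambda+3)+2.7 .$$

*Proof of Theorems 3 and 4.* Let $M=\lfloor K^{1/R}\rfloor$, so that $L/\sqrt M\le\sqrt2\lambda$. If $M=1$, Theorem 4 follows from $\Psi_R(1)\le N\ln L$. Assume $M\ge2$.

For round $r$, put $s=M^{R-r}$. Choose a uniformly random set $\mathcal B$ of $Ms$ devices, and split it uniformly into $M$ groups of size $s$. Condition on $W_{-\mathcal B}$ and absorb those devices' signals into the thresholds. Treating each group as one device gives the one-step setting, with $V=Y^{r-1}$ and $n=N_r$.

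Average over the groups and $W_{-\mathcal B}$. The left side of either lemma becomes $\Psi_r(s)$, and $H(V)$ becomes $\Psi_{r-1}(Ms)$. Lemma 4 gives
$$\Psi_r(M^{R-r})\le6(\ln M)\Psi_{r-1}(M^{R-r+1})+24(\ln M)N_rL/\sqrt M .$$
Starting from $\Psi_0=0$, we obtain $\Psi_R(1)\le4\sqrt2\,(6\ln M)^RN\lambda$. This proves Theorem 3.

Lemma 5 similarly gives $\Psi_R(1)\le N[\ln(\sqrt2\lambda+3)+2.35]$, which proves Theorem 4. ∎

### D. Consequences for Spectrum, Energy and Learning

**Corollary 1 (Resolution threshold).** Fix $R$, let $K\to\infty$, and let $L=K^{\beta+o(1)}$. Then
$$C_R=K^{\beta-\frac1{2R}+o(1)}\quad\text{if }0\le\beta<\tfrac1{2R},$$
$$C_R^{\rm u}=\big(\beta-\tfrac1{2R}+o(1)\big)\ln K\quad\text{if }\beta>\tfrac1{2R}.$$
Keeping $C_R$ bounded away from zero requires $B\ge\frac1{2R}\log_2K-O(\log\log K)$ bits, and $B\ge\frac1{2R}\log_2K$ bits suffice.

*Proof.* Combine Theorems 1, 3 and 4. ∎

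A common model takes ADC energy per sample to be proportional to $2^B$ [24].

**Corollary 2 (Conversion energy).** Suppose an $L$-level sample costs $L$ units. The least energy per nat of precision, $E_R=\inf_LL/C_R$, satisfies
$$\sqrt K\le E_1\le e\sqrt K+1,\qquad E_R=K^{1/(2R)+o(1)}\quad\text{for fixed }R .$$

*Proof.* Theorems 2 and 3 give the lower bounds. The choice $L=\lceil eK^{1/(2R)}\rceil$ gives $C_R\ge1$ by Theorem 1. ∎

**Corollary 3 (Local computation cannot compensate).** Let $f(w)=\frac1K\sum_k\frac12\|w-u_k\|^2$. Consider an FL algorithm that obeys Assumptions 1 and 2 and uses $R$ rounds in total. Suppose its server output satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le d\epsilon^2$ for all $u_k\in[0,1]^d$. Then (5) holds with $\bar C$ from any applicable one of Theorems 2–4. In particular, $R=1$ and $\epsilon\le1/(12K)$ force $N\ge d\sqrt K/(L-1)$.

*Proof.* Since $\nabla f(\hat w)=\hat w-\bar u$, the algorithm is an aggregation protocol of accuracy $\epsilon$. ∎

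The corollary covers any number of local iterations, any gradient quantizer and any transmission probability, which are the design variables of [1]. Additional rounds do help: for $R\ge\log_2K$, we have $\lambda\ge L/\sqrt2$.

## V. Performance Evaluation

Table I evaluates (3) and Theorem 2. The entries are in bits of precision per real sample, rounded outward, with unrestricted thresholds and power.

**Table I. Bounds on the precision capacity.**

| ADC bits | $K$ | $C_1$ at least | $C_1$ at most | $C_2$ at least |
|---|---|---|---|---|
| 16 | $10^2$ | 12.67 | 12.74 | 14.33 |
| 8 | $10^2$ | 4.67 | 5.43 | 6.33 |
| 8 | $10^4$ | 1.35 | 3.27 | 4.67 |
| 4 | $10^4$ | 0.079 | 0.217 | 0.81 |
| 1 | $10^4$ | 0.0053 | 0.0145 | 0.055 |

The first row uses the ADC resolution suggested in [1] and its largest simulated network. There the one-round capacity is determined within $0.07$ bit. In every row, two rounds provably outperform every one-round code.

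## VI. Related Works

Nazer and Gastpar developed reliable computation over multiple-access channels [2], [3]. Digital AirComp designs include one-bit aggregation [4], M-AirComp [1], SumComp [5] and layered lattice schemes [6]. Tegin and Duman [7] analyze a particular FL scheme with low-resolution converters and many antennas. To our knowledge, the dependence of the optimal computation rate on the ADC resolution and the number of devices had not been determined.

Quantized receivers have been studied for message decoding [8], where adaptive thresholds can increase the rate [9]. Hong and Caire [10] combine compute-and-forward with quantization after a modulo operation. That front end has cells that are not intervals, so our converses do not apply to it.

The closest earlier bounds come from circuit complexity. For a single parity of $K$ bits, the exponent $1/(2R)$ appears for threshold circuits of depth $R+1$. See Siu, Roychowdhury and Kailath [11], Impagliazzo, Paturi and Saks [12], and Chen, Santhanam and Srinivasan [13]. The last work combines random restrictions with Peres's noise sensitivity theorem [14], which extends to general product spaces [15]. Inequality (6) is an entropic form of that argument, and our recursion over nested groups follows [13].

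The proof in [13] takes a union bound over all gates. It gives no per-parameter bound when many instances are coded together. Lemmas 4 and 5 supply that bound for arbitrary encoders and any number of samples.

The proof of (7) uses monotone transport, as in Rioul's proof of the entropy power inequality [19]. Discrete inequalities such as [20] concern unquantized sums. Appendix B draws on conditioning to remove correlations [21] and on sample compression [22]. Appendix C uses the entropic Brascamp–Lieb inequality [23].

## VII. Conclusion

Receiver resolution limits the scalability of high-precision AirComp. In one round, arbitrary coding achieves the rate of a channel with about $L/\sqrt K$ levels and no more. With $R$ rounds, the critical resolution falls to $K^{1/(2R)}$, up to the gaps stated above.

Three questions remain open: removing the polylogarithmic factor in Theorem 3, extending Theorem 4 to arbitrary thresholds, and characterizing accuracies much coarser than $1/K$.

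## Appendix

### A. Proof of Lemma 3

Write $X_k=F_k^{-1}(U_k)$, with the $U_k$ independent and uniform on $(0,1)$. Then $Y$ is nondecreasing in each $U_k$, and $H_k=H(Y|U_{-k})$.

*Proof of (6).* Fix a threshold and let $\chi$ indicate that the sum exceeds it. Given $U_{-k}$, we have $\chi=\mathbf 1\{U_k>z\}$ almost surely for some $z\in[0,1]$. The binary entropy of $z$ equals $\int_z^1\ln\frac u{1-u}\,du$. Hence
$$H(\chi|U_{-k})=\mathbb E[\chi\,\zeta_k],\qquad \zeta_k=\ln\frac{U_k}{1-U_k}.$$
The $\zeta_k$ are independent, with mean zero and variance $\pi^2/3$. Therefore
$$\sum_kH(\chi|U_{-k})\le\mathbb E\Big(\sum_k\zeta_k\Big)_+\le\frac12\sqrt{\frac{K\pi^2}3}<\sqrt K .$$
Sum over the $L-1$ thresholds.

*Proof of (7).* Transform each $U_k$ increasingly into a standard Gaussian $G_k$, whose density we denote by $\varphi$. Put $a=\sqrt{2\ln(1/x)}$ and $\gamma=\Pr[|G_1|\le a]\ge1-x$.

Split $[-a,a]$ into consecutive intervals $I_0,\dots,I_{L-1}$ of Gaussian mass $\gamma/L$. Each has length at most $\delta=\gamma\sqrt{2\pi}/(Lx)$. Let $\nu_y$ be the Gaussian law conditioned on $I_y$, and let $c_y$ be its mean. Its variance is at most $\delta^2/4$.

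Fix $k$ and $G_{-k}$, and let $(q_y)$ be the conditional law of $Y$. Let $\tau$ be the increasing map that transports the standard Gaussian to $\sum_yq_y\nu_y$. Since $Y$ is nondecreasing in $G_k$, the variable $\tau(G_k)$ has law $\nu_y$ given $Y=y$. Its density on $I_y$ is $q_y\varphi L/\gamma$, so
$$h(\tau(G_k))=H(q)-\ln\frac L\gamma+\frac12\ln(2\pi)+\frac12\mathbb E\tau(G_k)^2 .$$

The map $\tau$ is bounded and piecewise smooth, and its jumps are upward. A change of variables, Jensen's inequality and integration by parts give
$$h(\tau(G_k))-\tfrac12\ln(2\pi e)=\mathbb E\ln\tau'(G_k)\le\ln\mathbb E\tau'(G_k)\le\ln\mathbb E[G_k\tau(G_k)] .$$

Now let $G_{-k}$ vary, and call the resulting random variable $\tau_k$. Its law given $Y=y$ is still $\nu_y$. Thus $\sigma^2=\mathbb E\tau_k^2$ does not depend on $k$, and $\mathbb Ec_Y^2\le\sigma^2$. Averaging the last two displays and applying Jensen's inequality again,
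$$e^{H_k}\le\frac L\gamma\,e^{(1-\sigma^2)/2}\,\mathbb E[G_k\tau_k].$$

Put $\beta_k=\mathbb E[G_kc_Y]$. Cauchy–Schwarz gives $\mathbb E[G_k\tau_k]\le\beta_k+\delta/2$. Since $L\sqrt e\,\delta/(2\gamma)=c_0/x$,
$$e^{H_k}-\frac{c_0}x\le\frac L\gamma\,e^{(1-\sigma^2)/2}\beta_k .$$
The $G_k$ are orthonormal, so Bessel's inequality gives $\sum_k\beta_k^2\le\sigma^2$. Take positive parts, square and sum. Then use $\sigma^2e^{1-\sigma^2}\le1$ and $\gamma\ge1-x$. ∎

### B. Proof of Lemma 4

Fix a value $v$ of $V$. Let $P$ be the product law of $W$, and let $Q$ be its law given $V=v$. Then $D(Q\|P)=-\ln\Pr[V=v]$.

Replace each ADC output by its $L-1$ comparator bits. This gives $T=n(L-1)$ bits, which we again denote by
$$Y_t=\mathbf 1\Big\{\sum_jX_{j,t}>\theta_t\Big\}.$$
Here $X_{j,t}$ is a function of $W_j$ alone, since $v$ is fixed. We prove
$$\frac1M\sum_jH_Q(Y|W_{-j})\le4(\ln M)D(Q\|P)+24(\ln M)\frac T{\sqrt M}. \tag{8}$$
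Averaging over $v$ and adding $H(V|W_{-j})\le H(V)$ proves the lemma, because $1+4\ln M\le6\ln M$.

The idea is to predict the bits in order, occasionally revealing every device's approximate quantile at one comparator. The revealed set will be large whenever predictions are poor. Under $P$, a large revealed set is exponentially unlikely.

*Step 1: Quantiles.* Append to each $W_j$ independent uniform variables $\xi_{j,1},\dots,\xi_{j,T}$, under both $P$ and $Q$. This does not change (8).

For $J\subseteq[T]$, we define a finite-valued function $\mathcal H_j^J$ of $W_j$ recursively, starting with empty $\mathcal H_j^\varnothing$. Given $J\subseteq[t-1]$, let $F_j$ be the conditional distribution function under $P$ of $X_{j,t}$ given $\mathcal H_j^J$. Set
$$U_j=F_j(X_{j,t}-)+\xi_{j,t}\big(F_j(X_{j,t})-F_j(X_{j,t}-)\big),$$
$$\mathcal H_j^{J\cup\{t\}}=\big(\mathcal H_j^J,\lceil M^2U_j\rceil\big).$$

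Write $\mathcal H^J=(\mathcal H_j^J)_{j\le M}$. Under $P$, conditionally on $\mathcal H^J$, the vector $U$ is uniform on $(0,1)^M$. Also $X_{j,t}=F_j^{-1}(U_j)$ almost surely, and this identity holds under $Q\ll P$ as well. Thus $Y_t=f(U)$, where
$$f(u)=\mathbf 1\Big\{\sum_jF_j^{-1}(u_j)>\theta_t\Big\}$$
is nondecreasing and is determined by $(t,J,\mathcal H^J)$.

*Step 2: Predictions.* Let $f_j$ be $f$ with its $j$th argument replaced by $1/2$. The prediction $f_j(U)$ is computable from $W_{-j}$, $J$ and $\mathcal H_j^J$.

The values $\lceil M^2U_j\rceil$ specify a box of side $M^{-2}$. Let $\pi_t^J$ be the fraction of indices $j$ for which $f\ne f_j$ somewhere in that box. It is a function of $\mathcal H^{J\cup\{t\}}$, and it bounds the fraction of wrong predictions. We claim that
$$\mathbb E_P[\pi_t^J\mid\mathcal H^J]\le2/\sqrt M. \tag{9}$$

Put $s_j=\operatorname{sign}(U_j-\frac12)$. Monotonicity gives $|f-f_j|=(f-f_j)s_j$, and $\mathbb E[f_js_j]=0$. Hence, conditionally on $\mathcal H^J$,
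$$\sum_j\Pr[f\ne f_j]=\mathbb E\Big[f\sum_js_j\Big]\le\frac{\sqrt M}2 .$$

A nondecreasing Boolean function is nonconstant on at most one box along each diagonal in direction $(1,\dots,1)$. There are $(M^2)^M$ boxes and at most $M(M^2)^{M-1}$ diagonals. So each of $f$ and $f_j$ is nonconstant on at most a fraction $1/M$ of the boxes. The left side of (9) is therefore at most $1/(2\sqrt M)+2/M\le2/\sqrt M$.

*Step 3: The revealed set.* Construct a random set $\mathcal J$ by scanning $t=1,\dots,T$. Include $t$ with probability $\pi_t^{\mathcal J\cap[t-1]}$, using a fresh coin.

For a fixed set $J$, discard the factors for indices outside $J$ and apply (9) from the last element to the first:
$$\Pr\nolimits_P[\mathcal J=J]\le\mathbb E_P\prod_{t\in J}\pi_t^{J\cap[t-1]}\le\Big(\frac2{\sqrt M}\Big)^{|J|}.$$
Consequently, $\mathbb E_Pe^{|\mathcal J|}\le(1+2e/\sqrt M)^T$. The conditional law of $\mathcal J$ given $W$ is the same under $P$ and $Q$. The variational inequality for relative entropy gives
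$$\mu:=\mathbb E_Q|\mathcal J|\le D(Q\|P)+2eT/\sqrt M. \tag{10}$$

*Step 4: Describing the outputs.* Let $\mathcal E_j$ be the set of indices $t$ at which prediction $j$, formed using $\mathcal J\cap[t-1]$, is wrong. By the inclusion rule,
$$\frac1M\sum_j\mathbb E_Q|\mathcal E_j|\le\mu .$$
Given $W_{-j}$, the triple $(\mathcal J,\mathcal H_j^{\mathcal J},\mathcal E_j)$ determines $Y$.

Any random subset $\mathcal S\subseteq[T]$ has entropy at most $\mathbb E|\mathcal S|\ln M+T/M$. This follows by comparing its law with the law proportional to $M^{-|\mathcal S|}$. Also $H_Q(\mathcal H_j^{\mathcal J}|\mathcal J)\le2\mu\ln M$. Therefore
$$\frac1M\sum_jH_Q(Y|W_{-j})\le4\mu\ln M+\frac{2T}M .$$
Substituting (10) and using $8e\ln M+2/\sqrt M\le24\ln M$ proves (8). ∎

### C. Proof of Lemma 5

*Step 1: An inequality for dependent summands.* We use the entropic geometric Brascamp–Lieb inequality [23]. Suppose linear maps $B_j$ and weights $c_j>0$ satisfy $B_jB_j^{\mathsf T}=I$ and $\sum_jc_jB_j^{\mathsf T}B_j=I$. Then $h(\Xi)\le\sum_jc_jh(B_j\Xi)$ for every random vector $\Xi$ with finite entropy and second moment.

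Let $A=(A_1,\dots,A_M)$, with $A_j\in\mathbb R^{n'}$, have a bounded density and bounded support. Put $\Sigma=\sum_jA_j$ and $c=1-1/M$. Let $\Xi$ be the orthogonal projection of $A$ onto the subspace $\{a:\sum_ja_j=0\}$. On this subspace, the maps $B_ja=a_j/\sqrt c$ satisfy the hypotheses with all weights equal to $c$.

Apply the inequality conditionally on $\Sigma$. Since $B_j\Xi=(A_j-\Sigma/M)/\sqrt c$,
$$h(A)=h(\Sigma/\sqrt M)+h(\Xi|\Sigma)\le h(\Sigma)-\frac{n'}2\ln M+c\sum_j\Big(h(A_j)-\frac{n'}2\ln c\Big).$$
We have $-Mc\ln c\le1$. Subtracting $\frac1M\sum_jh(A_{-j})$ gives
$$\frac1M\sum_jh(A_j|A_{-j})\le h(\Sigma)-\frac{n'}2\ln\frac Me+\frac1M\sum_j\mathrm{TC}(A_{-j}), \tag{11}$$
where $\mathrm{TC}(A_{-j})=\sum_{i\ne j}h(A_i)-h(A_{-j})$. This quantity is the least relative entropy from the law of $A_{-j}$ to a product law.

*Step 2: Coarse outputs.* Group the bounded cells of each ADC into consecutive segments of at most $\lceil\sqrt M\rceil$ cells. Make each unbounded cell a separate segment. This can be done with at most $L/\sqrt M+3$ segments. Let $V'$ consist of $V$ and the segment indices of all $n$ outputs. Then
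$$H(V')\le H(V)+n\ln(L/\sqrt M+3). \tag{12}$$

Fix $V'=v$, let $Q_v$ be the conditional law of $W$, and let $P$ be its original product law. Outputs in unbounded cells are now known. Keep the other $n'\le n$ samples, and rescale each so that its cells have width one. Let $X_j\in\mathbb R^{n'}$ be the signal of device $j$ on these samples.

Each coordinate of $\sum_jX_j$ lies in a fixed interval of length $\lceil\sqrt M\rceil\le\sqrt{2M}$. Its variance is thus at most $M/2$.

*Step 3: Fine outputs.* Let $A_j$ be $X_j$ plus independent noise uniform on $[0,1]^{n'}$. All entropies in this step are under $Q_v$.

Given $A_j$ and $W_{-j}$, each remaining output has at most two possible values. The added noise has differential entropy zero, and $A_{-j}$ is a noisy function of $W_{-j}$. Hence
$$H(Y|W_{-j})\le n'\ln2+I(W_j;A_j|W_{-j})\le n'\ln2+h(A_j|A_{-j}).$$

Each coordinate of $\Sigma$ has variance at most $M/2+M/12$, so
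$$h(\Sigma)\le\frac{n'}2\ln\Big(2\pi e\,\frac{7M}{12}\Big).$$
The $A_i$ are obtained from the $W_i$ through separate channels, which map $P$ to a product law. Data processing therefore gives
$$\mathrm{TC}(A_{-j})\le D\big((Q_v)_{W_{-j}}\,\big\|\,P_{W_{-j}}\big).$$

Insert these bounds into (11) and average over $v$. Since $\ln2+\frac12\ln(7\pi e^2/6)<2.35$,
$$\frac1M\sum_jH(Y|V',W_{-j})\le2.35\,n+\frac1M\sum_jI(W_{-j};V').$$
Add $\frac1M\sum_jH(V'|W_{-j})$ to both sides. The left side becomes $\frac1M\sum_jH(V,Y|W_{-j})$, and the right side becomes $2.35\,n+H(V')$. Inequality (12) completes the proof. ∎
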